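# Exact Binary Maximization of Full-Rank Quadratic Forms With Bounded Scaled Effective Rank and Polynomial Dynamic Range

Claude

*Autonomous unpublished manuscript*

***Abstract*—A positive semidefinite quadratic form of order $N$ and fixed rank can be maximized over the binary alphabet in polynomial time. We show that, when the diagonal has polynomial dynamic range, the rank can be replaced by the scaled effective rank $\kappa$: the largest ratio of trace to spectral norm over all diagonal scalings of the matrix. If $D$ principal components carry a fraction $\eta$ of every diagonal entry, then $\kappa\le D/\eta$, whatever the remaining components are. For a constant diagonal, the best of $O((5N)^\kappa)$ independent runs of a noisy sign iteration is an exact maximizer with probability at least $0.99$. For fixed $\kappa$, we also obtain a randomized fully polynomial approximation scheme with no condition on the diagonal. Finally, we prove a dichotomy for classes of unit-diagonal positive semidefinite matrices that are closed under principal submatrices. If $\kappa$ is bounded on the class, exact maximization takes deterministic polynomial time on an entrywise neighborhood of the class. Otherwise, it is NP-hard on every such neighborhood.**

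***Index Terms*—Binary sequences, effective rank, maximization of quadratic forms, noncoherent detection, randomized algorithms, relative entropy.**

## I. Introduction

Maximizing a positive semidefinite (PSD) form $\mathbf x^T\mathbf A\mathbf x$ over $\mathbf x\in\{\pm1\}^N$ is NP-hard in general, but takes polynomial time when $\mathbf A$ has fixed rank $D$ [1]–[3]. Karystinos and Liavas [1] write $\mathbf A=\mathbf V\mathbf V^T$, let an auxiliary vector $\mathbf c$ scan the unit sphere, and collect the $O(N^{D-1})$ candidates $\operatorname{sgn}(\mathbf V\mathbf c)$. Their algorithm costs $O(N^D)$, needs little memory, and is fully parallel. Candidate enumeration has since been carried to other alphabets and constraints [4]–[7], with an exponent governed by the rank. The problem is now known to be W[1]-hard in that parameter [8].

The matrices met in applications are seldom of low rank. The spreading-code example in [1] has a full-rank matrix, which is truncated to a few principal components. The truncated problem often gave the true optimum in simulations, but truncation offers no such guarantee. This leaves a basic question: *can a full-rank form with a substantial low-rank part be maximized exactly in polynomial time?*

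Existing methods for such matrices do not answer it.

- Sampling and spectral methods [9]–[13] give approximations. Under a bound on the effective rank alone, their cost is exponential in $1/\epsilon$ for relative error $\epsilon$.
- The sampler in [14] for nearly low-rank Ising models has an exponent that counts the eigenvalues above the temperature. This count tends to the rank as the temperature tends to zero.
- Dense Max-Cut instances are solved exactly in [15], under the assumption that the optimum is locally stable.

We give a positive answer for every PSD matrix whose diagonal has polynomial dynamic range and whose low-rank part carries a fixed fraction of each diagonal entry. For example, let $\mathbf A=\mathbf A_0+\mathbf A_1$ have unit diagonal, where both terms are PSD, $\mathbf A_0$ has rank $D$, and $(\mathbf A_0)_{ii}\ge\eta$ for all $i$. Then $O((5N)^{D/\eta})$ short randomized runs find an exact maximizer with probability at least $0.99$. The matrix $\mathbf A_1$ may have full rank and may be much larger than $\mathbf A_0$. The algorithm does not need the decomposition.

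The method keeps the auxiliary vector of [1], but lets it follow a random walk that drifts toward the current candidate. Two facts drive the analysis. For *every* PSD matrix, the walk ends at a given maximizer with probability at least $e^{-\Lambda}/8$, where $\Lambda$ is the sum of the reciprocal normalized decision margins of that maximizer. Global optimality then forces $\Lambda$ to be at most the scaled effective rank times a logarithm. We also show that the scaled effective rank marks the exact boundary of tractability under small entrywise perturbations, in the sense of Theorem 6. To our knowledge, these results are new. For matrices of exactly fixed rank they do not improve on [1]–[3], which need no condition on the diagonal.

Several ingredients have precedents. The sign iteration without noise or averaging is used for $L_1$ principal components [16]. Gaussian walks with adaptive drift, analyzed by relative entropy, are standard in stochastic localization [17], [18] and mismatched estimation [19]. Bounding the probability of each solution by its local rigidity follows the pattern of the satisfiability coding lemma [20]. The observation that stability limits the number of small local fields comes from spin-glass physics [21]. Our parameter is a semidefinite version of the "handle" of a vector system used by Lovász [22].

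Section II defines the problem and its parameters. Section III develops the algorithm and its limits. Section IV treats noncoherent detection, and Section V concludes.

*Notation:* Bold letters denote vectors and matrices, $\|\cdot\|$ is the Euclidean or spectral norm, and $\preceq$ is the semidefinite order. The sign is taken entrywise, with $\operatorname{sgn}0=1$. We write $Q(a)=\Pr\{Z>a\}$ for a standard Gaussian $Z$, and $a_+=\max(a,0)$.

## II. Problem Statement

Let $\mathbf A$ be an $N\times N$ PSD matrix and let $\mathbf b\in\mathbb R^N$. We seek a maximizer $\mathbf x^*$ of
$$F(\mathbf x)=\mathbf x^T\mathbf A\mathbf x+2\mathbf b^T\mathbf x,\qquad \mathbf x\in\{\pm1\}^N. \tag{1}$$
The problem of [1] is the case $\mathbf b=\mathbf 0$. A variable with $A_{ii}=0$ is decoupled from the others, so we assume throughout that the diagonal is positive.

Write $\mathbf A=\mathbf V\mathbf V^T$, where $\mathbf V$ has full column rank and rows $\mathbf v_i^T$. Put
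$$w_i=\|\mathbf v_i\|=\sqrt{A_{ii}},\qquad w(B)=\sum_{i\in B}w_i,\qquad W=\sum_{i=1}^Nw_i .$$
The *dynamic range* is $\Gamma=W/w_{\min}$, where $w_{\min}=\min_iw_i$. We have $\Gamma\ge N$, with equality for a constant diagonal.

The *scaled effective rank* is the value of the semidefinite program
$$\kappa(\mathbf A)=\min\{\operatorname{tr}\boldsymbol\Sigma:\ \boldsymbol\Sigma\succeq\mathbf 0,\ \ \mathbf v_i^T\boldsymbol\Sigma\mathbf v_i\ge w_i^2\ \text{ for all } i\}. \tag{2}$$
The next proposition, proved in Appendix A, explains the name.

*Proposition 1:*

a) $\kappa(\mathbf A)$ is the maximum of $\operatorname{tr}(\mathbf{PAP})/\|\mathbf{PAP}\|$ over nonzero real diagonal matrices $\mathbf P$.

b) If $\mathbf 0\preceq\mathbf A_0\preceq\mathbf A$, $\operatorname{rank}\mathbf A_0\le D$, and $(\mathbf A_0)_{ii}\ge\eta A_{ii}>0$ for all $i$, then $\kappa(\mathbf A)\le D/\eta$. In particular, $1\le\kappa(\mathbf A)\le\operatorname{rank}\mathbf A$.

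c) For every index set $B$ there are signs $\xi_i$ such that $\|\sum_{i\in B}\xi_i\mathbf v_i\|^2\ge w(B)^2/(2\kappa(\mathbf A))$. □

The scaling in Part a) is essential. Appending an all-ones diagonal block of order $N$ to any unit-diagonal instance brings the unscaled ratio down to at most 2, without making the instance easier.

From now on, $\kappa$ denotes any known upper bound on $\kappa(\mathbf A)$. Operation counts refer to real arithmetic and unit-cost Gaussian draws, after one $O(N^3)$ factorization of $\mathbf A$.

## III. Efficient Maximization of a Full-Rank Quadratic Form

### A. Theoretic Developments

Fix a maximizer $\mathbf x^*$, let $\mathbf s^*=\mathbf V^T\mathbf x^*$, and define the *margins*
$$f_i=x_i^*(\mathbf v_i^T\mathbf s^*+b_i).$$
Expanding (1) around $\mathbf x^*$ gives, for every binary $\mathbf x$,
$$0\le F(\mathbf x^*)-F(\mathbf x)=4\sum_{i:\,x_i\ne x_i^*}f_i-\|\mathbf V^T\mathbf x-\mathbf s^*\|^2. \tag{3}$$
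Flipping only coordinate $i$ shows that $f_i\ge w_i^2$. Hence the quantity
$$\Lambda(\mathbf x^*)=\sum_{i=1}^N\frac{w_i^2}{f_i} \tag{4}$$
is at most $N$. Global optimality gives a much stronger bound.

*Proposition 2:* For every maximizer and every $0<\rho\le W$,
$$\sum_{i=1}^N\frac{w_i^2}{\max(f_i,\rho w_i)}\le\kappa\ln\frac{5W}{\rho}. \tag{5}$$
In particular, $\Lambda(\mathbf x^*)\le\kappa\ln(5\Gamma)$.

*Proof:* For every $\mathbf c$ we have $\|\mathbf V^T\mathbf x\|^2\ge2\mathbf c^T\mathbf V^T\mathbf x-\|\mathbf c\|^2$. Adding $2\mathbf b^T\mathbf x$ and maximizing over $\mathbf x$ yields
$$2\sum_i|\mathbf v_i^T\mathbf c+b_i|-\|\mathbf c\|^2\le F(\mathbf x^*)=2\sum_if_i-\|\mathbf s^*\|^2. \tag{6}$$
Let $\mathbf u$ be a unit vector and put $a_i=|\mathbf v_i^T\mathbf u|\le w_i$. Average (6) over the two points $\mathbf c=\mathbf s^*\pm t\mathbf u$. Since $|f+a|+|f-a|=2\max(f,a)$ for $f,a\ge0$, we obtain
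$$\sum_i(ta_i-f_i)_+\le t^2/2\qquad(t\ge0). \tag{7}$$

Put $g_i=\max(f_i,\rho w_i)$ and $\psi(t)=\sum_i(ta_i-g_i)_+$. The function $\psi$ vanishes on $[0,\rho]$ and is at most $t^2/2$ by (7). Its slope is at most $W$, so $\psi(t)\le Wt-W^2/2$ for $t\ge W$. Using $\int_0^\infty(ta-g)_+t^{-3}dt=a^2/(2g)$, we find
$$\sum_i\frac{(\mathbf v_i^T\mathbf u)^2}{g_i}=2\int_0^\infty\frac{\psi(t)}{t^3}\,dt\le\int_\rho^W\frac{dt}{t}+\int_W^\infty\frac{2Wt-W^2}{t^3}\,dt=\ln\frac W\rho+\frac32 . \tag{8}$$

Apply (8) to the eigenvectors of an optimal $\boldsymbol\Sigma$ in (2), multiply by the eigenvalues, and add. The left side becomes $\sum_i\mathbf v_i^T\boldsymbol\Sigma\mathbf v_i/g_i\ge\sum_iw_i^2/g_i$. Since $e^{3/2}<5$, this proves (5). For $\rho=w_{\min}$ we have $g_i=f_i$, which gives the last claim. □

### B. Algorithmic Developments

One *run* of the algorithm is given in Table I. It has a budget $L\ge1$ and a horizon $\bar t\ge W^{-2}$.

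**TABLE I. One run of the noisy sign iteration**

> 1. Set $\theta=1/(4L)$ and $t_k=(1+\theta)^k/W^2$. Let $K$ be the first index $k\ge0$ with $t_k\ge\bar t$.
> 2. Draw $\mathbf c_0\sim\mathcal N(\mathbf 0,t_0\mathbf I)$.
> 3. For $k=0,\dots,K-1$, draw a fresh $\mathbf n_k\sim\mathcal N(\mathbf 0,\mathbf I)$ and set
> $$\mathbf x_k=\operatorname{sgn}(\mathbf V\mathbf c_k+t_k\mathbf b),\qquad \mathbf c_{k+1}=\mathbf c_k+\theta t_k\mathbf V^T\mathbf x_k+\sqrt{\theta t_k}\,\mathbf n_k .$$
> 4. Return $\mathbf x_K=\operatorname{sgn}(\mathbf V\mathbf c_K+t_K\mathbf b)$.

The complete algorithm makes independent runs and keeps the output with the largest value of $F$.

Let $\mathbb P$ be the law of the path $(\mathbf c_0,\dots,\mathbf c_K)$. For the analysis only, we compare it with the law $\mathbb P^*$ of a *guided* walk that knows the maximizer. The guided walk starts from $\mathcal N(t_0\mathbf s^*,t_0\mathbf I)$ and uses $\mathbf s^*$ in place of $\mathbf V^T\mathbf x_k$ in the update. Under both laws, $\mathbf x_k$ is the same function of $\mathbf c_k$.

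Under $\mathbb P^*$ we have $\mathbf c_k\sim\mathcal N(t_k\mathbf s^*,t_k\mathbf I)$. Thus $x_i^*(\mathbf v_i^T\mathbf c_k+t_kb_i)$ is Gaussian with mean $t_kf_i$ and variance $t_kw_i^2$, and
$$\mathbb P^*\{x_{k,i}\ne x_i^*\}=Q(f_i\sqrt{t_k}/w_i). \tag{9}$$
Define the decreasing function $J$ and its integral $\mathcal I$ by
$$J(t)=2\sum_if_i\,Q(f_i\sqrt t/w_i),\qquad \mathcal I=\int_0^{\bar t}J(t)\,dt .$$
For $d>0$ we have $\int_0^\infty Q(d\sqrt t)\,dt=\mathbb E[Z_+^2]/d^2=1/(2d^2)$. Therefore
$$\mathcal I\le\int_0^\infty J(t)\,dt=\Lambda(\mathbf x^*). \tag{10}$$

*Proposition 3:* Suppose that $L\ge\mathcal I$. Every event with $\mathbb P^*$-probability at least $1-\theta/2$ has $\mathbb P$-probability at least $e^{-\mathcal I}/8$.

*Proof:* The two walks have Gaussian transitions with equal covariances. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P^*\,\|\,\mathbb P)=\frac{t_0}{2}\|\mathbf s^*\|^2+\sum_{k=0}^{K-1}\frac{\theta t_k}{2}\,\mathbb E^*\|\mathbf V^T\mathbf x_k-\mathbf s^*\|^2 .$$
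The first term is at most $1/2$, since $\|\mathbf s^*\|\le W$. By (3) and (9), the $k$th summand is at most
$$\theta t_kJ(t_k)\le(1+\theta)\int_{t_k/(1+\theta)}^{t_k}J(t)\,dt .$$
These intervals have disjoint interiors and lie in $[0,\bar t\,]$. Hence $\mathrm{KL}(\mathbb P^*\|\mathbb P)\le\frac12+(1+\theta)\mathcal I$.

Let $q$ and $p$ be the probabilities of the event under $\mathbb P^*$ and $\mathbb P$. The data-processing inequality gives $\mathrm{KL}(\mathbb P^*\|\mathbb P)\ge q\ln(1/p)-\ln2$. Also $q\ge1-\theta/2\ge1/(1+\theta)$. Since $\theta\le1/4$ and $\theta\mathcal I\le1/4$,
$$\ln\frac1p\le(1+\theta)\Big(\frac12+\ln2\Big)+(1+\theta)^2\mathcal I\le\frac32+\mathcal I+\frac9{16}<\mathcal I+\ln8. \qquad\square$$

The first consequence holds for every PSD matrix.

***Theorem 1:*** *Let $\mathbf x^*$ be any maximizer of (1), and let $\max(1,\Lambda(\mathbf x^*))\le L\le N$. The choice $L=N$ is always valid. With $\bar t=2\ln(4LN)/w_{\min}^2$, one run has $O(L\log2\Gamma)$ steps and returns $\mathbf x^*$ with probability at least $e^{-\Lambda(\mathbf x^*)}/8$.*

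*Proof:* Use (9), $f_i\ge w_i^2$, and $Q(a)\le\frac12e^{-a^2/2}$ to get
$$\mathbb P^*\{\mathbf x_K\ne\mathbf x^*\}\le\tfrac N2\,e^{-\bar t\,w_{\min}^2/2}=\theta/2 .$$
Proposition 3 and (10) give the probability bound. The step count follows from $\bar t/t_0=2\Gamma^2\ln(4LN)$ and $L\le N\le\Gamma$. □

Taking $L=\min(N,\kappa\ln5\Gamma)$ and applying Proposition 2 yields our main result.

***Theorem 2:*** *Let $\mathbf A$ be PSD, of any rank, with $\kappa(\mathbf A)\le\kappa$ and dynamic range $\Gamma$. For every $\mathbf b$ and $0<\delta<1$, the best of*
$$\big\lceil8\,(5\Gamma)^\kappa\ln(1/\delta)\big\rceil$$
*independent runs is an exact maximizer of (1) with probability at least $1-\delta$. Each run costs $O(\kappa N^2\log^22\Gamma)$ operations.* □

The algorithm has the following features.

*a) Complexity:* The cost is polynomial for fixed $\kappa$ and $\Gamma=N^{O(1)}$. It does not depend on the gap between the best and second-best values of $F$.

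*b) Memory and parallelism:* A run stores $O(N)$ numbers besides $\mathbf V$. The runs are independent, so the parallelism of [1] is retained.

*c) Exceptional rows:* Let $S$ be a nonempty index set. Apply (8) with $\rho=\min_{i\in S}w_i$, and use a matrix $\boldsymbol\Sigma$ that meets the constraints in (2) only on $S$. Each term of (4) outside $S$ is at most 1, so
$$\Lambda(\mathbf x^*)\le(N-|S|)+\kappa(\mathbf A_{SS})\ln\frac{5W}{\min_{i\in S}w_i}.$$
Thus $O(\log N)$ rows may be very short, or unrelated to the low-rank part, at only a polynomial cost in the number of runs. They need not be identified.

*d) Approximation:* Stopping the walk early removes all dependence on $\Gamma$. The following theorem is proved in Appendix B.

***Theorem 3:*** *Fix $\kappa$. Let $\mathbf b=\mathbf 0$, let $\mathbf A$ be PSD with $\kappa(\mathbf A)\le\kappa$, and let $0<\epsilon<1$. With probability at least $0.99$, the best of*
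$$O\big((\epsilon^{-1}\log^2(2/\epsilon))^{\kappa/2}\big)$$
*runs, each of cost $O(N^2\log^2(2/\epsilon))$, has value at least $(1-\epsilon)F(\mathbf x^*)$. The implied constants depend only on $\kappa$.* □

*e) Random linear terms:* Theorem 1 is also useful when $\kappa(\mathbf A)$ is large, because randomness in $\mathbf b$ can control the margins. The following theorem is proved in Appendix C.

***Theorem 4:*** *Let $\mathbf A$ be any PSD matrix. Let the $b_i$ be independent with densities at most $\phi$, and put $\tau=\phi\operatorname{tr}\mathbf A$. Then*
$$\mathbb E\,e^{\Lambda(\mathbf x^*)}\le\big(e(1+N/\tau)\big)^{2\tau}.$$
*Consequently, $\lceil8\delta^{-1}(e(1+N/\tau))^{2\tau}\rceil$ runs with $L=N$ find the maximizer with probability at least $1-\delta$, taken over $\mathbf b$ and the runs.* □

For example, suppose $|A_{ij}|\le1$, so that the entries of $\mathbf A\mathbf x$ lie in $[-N,N]$. Perturb each $b_i$ independently and uniformly over an interval of length $\sigma N$. For fixed $\sigma>0$ and $\delta$, the number of runs is $O(N^{2/\sigma})$.

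### C. The Boundary of Tractability

A second algorithm has a larger exponent, but is deterministic and tolerates indefinite perturbations. It fixes the coordinates whose signs are already clear and refines the rest, an idea also used in the approximation schemes of [23]. Its analysis is in Appendix D.

***Theorem 5:*** *Let $\mathbf A$ be PSD with $\kappa(\mathbf A)\le\kappa$ and dynamic range $\Gamma$. Let $\mathbf E$ be symmetric with zero diagonal and $|E_{ij}|\le w_iw_j/(8\kappa)$. Given only $\mathbf A+\mathbf E$, $\mathbf b$, and $\kappa$, a deterministic algorithm finds all binary maximizers of $\mathbf x^T(\mathbf A+\mathbf E)\mathbf x+2\mathbf b^T\mathbf x$ in $(2\Gamma)^{O(\kappa^5\log2\kappa)}$ operations.* □

This theorem has a converse. For a class $\mathcal C$ of matrices, let $\mathcal C_\epsilon$ consist of the rational symmetric unit-diagonal matrices that differ from some member of $\mathcal C$ by at most $\epsilon$ in every entry.

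***Theorem 6:*** *Let $\mathcal C$ be a class of unit-diagonal PSD matrices that is closed under taking principal submatrices.*

*a) If $\kappa(\cdot)$ is bounded on $\mathcal C$, then binary maximization on $\mathcal C_\epsilon$ takes deterministic polynomial time for some $\epsilon>0$.*

*b) Otherwise, it is NP-hard on $\mathcal C_\epsilon$ for every $\epsilon>0$, even for PSD members and $\mathbf b=\mathbf 0$.* □

Finally, the dependence on $\Gamma$ in Theorem 2 cannot be removed, and its exponent has the right order.

***Theorem 7:*** *Let $\mathbf b=\mathbf 0$.*

*a) For every $\kappa>2$, exact maximization is NP-hard on the PSD matrices with $\kappa(\mathbf A)\le\kappa$ and unrestricted dynamic range.*

*b) Assume the randomized Exponential Time Hypothesis. There is an $\alpha>0$ such that, for every sufficiently large integer $\kappa$, no bounded-error algorithm solves all unit-diagonal PSD instances with $\kappa(\mathbf A)\le\kappa$ in time $O(N^{\alpha\kappa})$.* □

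Both theorems are proved in Appendix E.

## IV. Application Example

Consider noncoherent detection of an $M$-ary phase-shift keying block $\mathbf d$, with $M$ even, over a time-varying Rayleigh channel:
$$\mathbf y=\operatorname{diag}(\mathbf d)\mathbf h+\mathbf n,\qquad \mathbf h\sim\mathcal{CN}(\mathbf 0,\mathbf R),\qquad\mathbf n\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I),$$
where $\mathbf h$ and $\mathbf n$ are independent. The determinant of the covariance of $\mathbf y$ does not depend on $\mathbf d$. The maximum-likelihood (ML) sequence is therefore the conjugate of a maximizer of
$$\Big\|\sum_iz_i\,y_i\,\mathbf g_i\Big\|^2,\qquad z_i^M=1, \tag{11}$$
where $\mathbf g_i$ is the $i$th column of $\mathbf G^{1/2}$ and $\mathbf G=\mathbf R(\mathbf R+\sigma^2\mathbf I)^{-1}$. Candidate enumeration has an exponent of about $2\operatorname{rank}\mathbf R$ [1], [4], however weak most eigenvalues of $\mathbf R$ may be.

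Let $\omega$ be the primitive $M$th root of unity with argument $2\pi/M$. The regular $M$-gon is the sum of the $M/2$ segments $[-a_k,a_k]$, where $a_k=(\omega^k-\omega^{k-1})/2$. The function (11) is strictly convex in each $z_i$ when $y_i\mathbf g_i\ne\mathbf 0$, so its maximizers over the product of polygons are vertices. Substituting $z_i=\sum_kx_{ik}a_k$ therefore gives an equivalent binary problem. Its vectors are $a_ky_i\mathbf g_i$, regarded as elements of $\mathbb R^{2N}$.

Suppose that $\mathbf R\ne\mathbf 0$ is circulant, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. Put
$$\nu=\frac{\operatorname{tr}\mathbf G}{\|\mathbf G\|}=\Big(1+\frac{\sigma^2}{\lambda_1}\Big)\sum_{k=1}^N\frac{\lambda_k}{\lambda_k+\sigma^2}.$$
A leading unit Fourier eigenvector $\mathbf u$ satisfies $|\mathbf u^H\mathbf g_i|^2=\|\mathbf G\|/N$, while $\|\mathbf g_i\|^2=\operatorname{tr}\mathbf G/N$. Hence the real representation of $\nu\mathbf u\mathbf u^H$ is feasible in (2), and its trace is $2\nu$. For *every* received vector with nonzero entries, Theorem 2 thus applies with
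$$\kappa=2\nu,\qquad\Gamma=\frac M2\cdot\frac{\sum_i|y_i|}{\min_i|y_i|}.$$

The variables $|y_i|^2$ are exponential with a common mean $P$. A union bound and Markov's inequality show that $\min_i|y_i|^2\ge\delta P/N$ and $\sum_i|y_i|^2\le NP/\delta$ hold together with probability at least $1-2\delta$. On this event, $\Gamma\le MN^{3/2}/(2\delta)$.

For fixed $M$ and $\nu$, the exact ML sequence is therefore found in polynomial time with any fixed confidence, even when $\mathbf R$ has full rank. An eigenvalue far below the noise level contributes only about $\lambda_k/\sigma^2$ to the sum defining $\nu$.

## V. Conclusion

For PSD forms with polynomial dynamic range, bounded scaled effective rank suffices for exact binary maximization in polynomial time. A noisy sign iteration achieves this with $O((5\Gamma)^\kappa)$ independent runs and little memory. Among unit-diagonal PSD classes closed under principal submatrices, bounded $\kappa$ is also necessary for tractability that survives entrywise perturbation, unless P = NP.

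The randomized algorithm does not certify its output, and our deterministic algorithm has a much larger exponent. We do not know whether the exponent $\kappa+O(1)$ can be attained deterministically.

## Appendix A: Proof of Proposition 1

a) Program (2) is strictly feasible. By semidefinite duality, its value is the attained maximum
$$\max\Big\{\sum_i\mu_iw_i^2:\ \mu_i\ge0,\ \sum_i\mu_i\mathbf v_i\mathbf v_i^T\preceq\mathbf I\Big\}. \tag{12}$$
For $\mathbf P^2=\operatorname{diag}(\boldsymbol\mu)$, the matrices $\mathbf{PAP}$ and $\sum_i\mu_i\mathbf v_i\mathbf v_i^T$ have the same nonzero eigenvalues. Their trace is $\sum_i\mu_iw_i^2$, which proves the claim.

b) Since $\mathbf 0\preceq\mathbf A_0\preceq\mathbf V\mathbf V^T$, we can write $\mathbf A_0=\mathbf V\mathbf S\mathbf V^T$ with $\mathbf 0\preceq\mathbf S\preceq\mathbf I$ and $\operatorname{rank}\mathbf S\le D$. Then $\mathbf S/\eta$ is feasible in (2) and has trace at most $D/\eta$. The lower bound 1 follows from a).

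c) Let $\mathbf g\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma$ optimal in (2), and let $m=\max_{\boldsymbol\xi}\|\sum_{i\in B}\xi_i\mathbf v_i\|$. Then $\sum_{i\in B}|\mathbf v_i^T\mathbf g|\le m\|\mathbf g\|$. Taking expectations gives $\sqrt{2/\pi}\,w(B)\le m\sqrt{\kappa(\mathbf A)}$. □

## Appendix B: Proof of Theorem 3

For $\gamma\ge1$, set $\rho=W/\gamma$, $\bar t=\rho^{-2}$, and $L=\kappa\ln(5\gamma)$. Since $Q\le1/2$ on $[0,\infty)$, coordinate $i$ contributes at most
$$\min(w_i^2/f_i,\ f_i\bar t\,)\le w_i^2/\max(f_i,\rho w_i)$$
to $\mathcal I$. Proposition 2 therefore gives $\mathcal I\le L$.

By (3), (9), and the monotonicity of $J$,
$$\mathbb E^*[F(\mathbf x^*)-F(\mathbf x_K)]\le2J(t_K)\le2J(\bar t\,)\le2L/\bar t .$$
By Markov's inequality, the loss is at most $16L^2/\bar t$ with $\mathbb P^*$-probability at least $1-1/(8L)=1-\theta/2$. By Proposition 3, the same event has probability at least $(5\gamma)^{-\kappa}/8$ in an actual run.

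Proposition 1c) gives $W^2\le2\kappa F(\mathbf x^*)$. On this event, the relative loss is thus at most $32\kappa^3\ln^2(5\gamma)/\gamma^2$. This is at most $\epsilon$ for $\gamma=C\epsilon^{-1/2}\ln(2/\epsilon)$, where $C$ depends only on $\kappa$. Each run has $O(L\log2\gamma)$ steps, and $O((5\gamma)^\kappa)$ runs suffice. □

## Appendix C: Proof of Theorem 4

We use a conditioning argument familiar from smoothed analysis [24]. The maximizer is almost surely unique. Define $\psi_i(f)=e^{A_{ii}/f}-1$ for $f\ge A_{ii}$, and $\psi_i(f)=0$ otherwise. Then
$$e^{\Lambda(\mathbf x^*)}=\sum_{S\subseteq\{1,\dots,N\}}\ \prod_{i\in S}\psi_i(f_i).$$

Fix $S$ and condition on the $b_i$ outside $S$. For each $\boldsymbol\xi\in\{\pm1\}^S$, let $\mathbf x^{\boldsymbol\xi}$ be the best completion of $\boldsymbol\xi$, with ties broken lexicographically. It does not depend on the $b_i$ inside $S$. Since $\mathbf x^*$ is one of these completions,
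$$\prod_{i\in S}\psi_i(f_i)\le\sum_{\boldsymbol\xi}\prod_{i\in S}\psi_i\big(\xi_i((\mathbf A\mathbf x^{\boldsymbol\xi})_i+b_i)\big).$$

For each $\boldsymbol\xi$, the arguments on the right are independent and have densities at most $\phi$. The function $\psi_i$ decreases on its support, and $e^u-1\le u+u^2$ on $[0,1]$. With $\tau_i=\phi A_{ii}$, the $i$th factor therefore has expectation at most
$$\phi\int_{A_{ii}}^{A_{ii}+1/\phi}\psi_i(f)\,df\le m_i:=\tau_i\big(1+\ln(1+1/\tau_i)\big).$$
Summing over $\boldsymbol\xi$ and $S$ gives
$$\mathbb Ee^{\Lambda}\le\prod_i(1+2m_i)\le\exp\Big(2\sum_im_i\Big).$$
The function $u\ln(1+1/u)$ is concave, so $\sum_im_i\le\tau(1+\ln(1+N/\tau))$. This proves the first claim.

Given $\mathbf b$, one run succeeds with probability $p\ge e^{-\Lambda}/8$. All of $n$ runs fail with probability $(1-p)^n\le1/(np)\le8e^\Lambda/n$. Taking expectations proves the second claim. □

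## Appendix D: Proof of Theorem 5

Put $\tilde{\mathbf A}=\mathbf A+\mathbf E$. The numbers $w_i$ can be read from its diagonal, and $|\tilde A_{ij}|\le2w_iw_j$. In this appendix, $\mathbf x^*$ is any maximizer of the perturbed problem and $f_i=x_i^*(\tilde{\mathbf A}\mathbf x^*+\mathbf b)_i$.

*Step 1: A margin inequality.* We claim that every index set $B$ satisfies
$$\sum_{i\in B}f_i\ge\frac{w(B)^2}{8\kappa}. \tag{13}$$
Take the signs $\xi_i$ of Proposition 1c). Split $B$ into $B_1$, where $\xi_i=x_i^*$, and its complement $B_2$. With $\mathbf s_l=\sum_{i\in B_l}x_i^*\mathbf v_i$,
$$\|\mathbf s_1\|^2+\|\mathbf s_2\|^2\ge\tfrac12\|\mathbf s_1-\mathbf s_2\|^2\ge w(B)^2/(4\kappa).$$
Flipping the coordinates in $B_l$ cannot improve $\mathbf x^*$, so
$$\sum_{i\in B_l}f_i\ge\sum_{i,j\in B_l}\tilde A_{ij}x_i^*x_j^*\ge\|\mathbf s_l\|^2-\frac{w(B_l)^2}{8\kappa}.$$
Adding over $l=1,2$ proves (13). In particular, all $f_i$ are positive.

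*Step 2: Halving the distance.* Call $\mathbf z\in\{\pm1\}^N$ *$r$-close* if $w(\{i:z_i\ne x_i^*\})\le r$. From $\mathbf z$ and $r$, we construct a list of $\exp(O(\kappa^5\log2\kappa))$ vectors that contains an $(r/2)$-close vector whenever $\mathbf z$ is $r$-close.

Assume that $\mathbf z$ is $r$-close. Then $|(\tilde{\mathbf A}(\mathbf z-\mathbf x^*))_i|\le4w_ir$ for every $i$. Let
$$B=\{i:\ |(\tilde{\mathbf A}\mathbf z+\mathbf b)_i|\le4w_ir\}.$$
Outside $B$ we know $x_i^*=\operatorname{sgn}(\tilde{\mathbf A}\mathbf z+\mathbf b)_i$, so we are done if $B$ is empty. Inside $B$ we have $f_i\le8w_ir$, and (13) gives $w(B)\le64\kappa r$.

For $i,j\in B$, put $M_{ij}=\tilde A_{ij}/\sqrt{w_iw_j}$ and $\chi_j=\sqrt{w_j}\,x_j^*$. Then $\|\mathbf M\|_F\le2w(B)$ and $\|\boldsymbol\chi\|^2=w(B)$. For $i\in B$,
$$x_i^*f_i=b_i+\sum_{j\notin B}\tilde A_{ij}x_j^*+\sqrt{w_i}\,(\mathbf M\boldsymbol\chi)_i . \tag{14}$$
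Only $\mathbf M\boldsymbol\chi$ is unknown on the right.

Let $\epsilon=c\kappa^{-5/2}$, where $c>0$ is a small absolute constant. At most $4/\epsilon^2$ eigenvalues of $\mathbf M$ exceed $\epsilon w(B)$ in magnitude. The component of $\mathbf M\boldsymbol\chi$ in the span of their eigenvectors has norm at most $2w(B)^{3/2}$. The orthogonal component has norm at most $\epsilon w(B)^{3/2}$. A cubic grid in that span with $\exp(O(\epsilon^{-2}\log(1/\epsilon)))$ points therefore contains a point within $2\epsilon w(B)^{3/2}$ of $\mathbf M\boldsymbol\chi$.

For each grid point, substitute it for $\mathbf M\boldsymbol\chi$ in (14) and take signs. Together with the known coordinates outside $B$, this defines the list. For the grid point just identified, let $B'$ be the set of wrong signs. At each index of $B'$, the error in (14) is at least $f_i$. By (13) and the Cauchy–Schwarz inequality,
$$\frac{w(B')^2}{8\kappa}\le\sum_{i\in B'}f_i\le\sqrt{w(B')}\cdot2\epsilon w(B)^{3/2}.$$
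Hence $w(B')\le(16\kappa\epsilon)^{2/3}\cdot64\kappa r=64(16c)^{2/3}r\le r/2$ for small $c$.

*Step 3: Recursion.* Every vector is $W$-close. Start from any vector and apply Step 2 recursively to every list member, halving $r$ each time. After $\lfloor\log_2\Gamma\rfloor+1$ rounds we have $r<w_{\min}$, so the final list contains $\mathbf x^*$. The construction does not depend on $\mathbf x^*$, so the list contains all maximizers. Its size is $(2\Gamma)^{O(\kappa^5\log2\kappa)}$, and each member costs $N^{O(1)}\le\Gamma^{O(1)}$ operations.

Numerical errors of order $\epsilon w(B)^{3/2}$ in the grid only change the constant $c$. For fixed $\kappa$ and rational unit-diagonal input, the algorithm thus also runs in polynomial time in the bit model. □

## Appendix E: Proofs of Theorems 6 and 7

We use two standard facts about Max-Cut on unweighted graphs with $m$ vertices. It is NP-hard [25]. Under the randomized Exponential Time Hypothesis, it has no bounded-error $O(e^{\beta m})$-time algorithm for some $\beta>0$; this follows from sparsification [26] and the linear-size reduction from 3-SAT. If $\mathbf H$ is the adjacency matrix, the maximum cuts are the minimizers of $\mathbf q^T\mathbf H\mathbf q$ over $\mathbf q\in\{\pm1\}^m$.

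*Proof of Theorem 6:* Part a) is Theorem 5 with $\Gamma=N$ and $\epsilon=1/(8\kappa)$.

For Part b), fix $m$ and a rational $0<\epsilon<1$. Choose $\mathbf A\in\mathcal C$ with $\kappa(\mathbf A)>4m^2/\epsilon^2$. Normalizing a maximizer of (12) gives a probability vector $\mathbf p$ for which $\mathbf S=\sum_ip_i\mathbf v_i\mathbf v_i^T$ has trace 1 and norm at most $1/\kappa(\mathbf A)$. Thus
$$\sum_{i,j}p_ip_jA_{ij}^2=\operatorname{tr}\mathbf S^2\le1/\kappa(\mathbf A).$$
Draw $i_1,\dots,i_m$ independently from $\mathbf p$. The expectation of $\sum_{k\ne l}A_{i_ki_l}^2$ is less than $\epsilon^2/4$. For some outcome, all these entries therefore have magnitude below $\epsilon/2$. The indices are then distinct, because the diagonal entries equal 1.

So $\mathcal C$ contains, for every $m$, a matrix of order $m$ that is entrywise within $\epsilon/2$ of the identity. Consequently, $\mathcal C_\epsilon$ contains the PSD matrix $\mathbf I-\frac{\epsilon}{2m}\mathbf H$ for every graph on $m$ vertices. Maximizing its form solves Max-Cut. □

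*Proof of Theorem 7:* We may assume that $\kappa>2$ is rational. Put
$$\lambda=1+\frac4{\kappa-2},\qquad n_1=1,\qquad n_{j+1}=\lceil\lambda n_j\rceil,\qquad \zeta=\frac{\kappa-2}{8(\kappa-1)m^2}.$$
Since $\sum_{k<j}n_k\le n_j/(\lambda-1)$, every $B\subseteq\{1,\dots,m\}$ satisfies
$$\Big(\sum_{j\in B}n_j\Big)^2\le\Big(1+\frac2{\lambda-1}\Big)\sum_{j\in B}n_j^2=\frac\kappa2\sum_{j\in B}n_j^2. \tag{15}$$

By diagonal dominance, there are unit vectors $\mathbf u_1,\dots,\mathbf u_m$ with $\mathbf u_j^T\mathbf u_k=-\zeta H_{jk}/(n_jn_k)$ for $j\ne k$. Let $\mathbf e$ be a unit vector orthogonal to all of them, and define
$$\mathbf v_{j,\pm}=\frac{n_j}{\sqrt\kappa}\big(\mathbf e\pm\sqrt{\kappa-1}\,\mathbf u_j\big).$$
The Gram matrix $\mathbf A$ of these $2m$ vectors is rational and can be computed in polynomial time. The matrix $\kappa\mathbf e\mathbf e^T$ is feasible in (2), so $\kappa(\mathbf A)\le\kappa$.

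For a binary vector, put $p_j=(x_{j,+}+x_{j,-})/2$, $q_j=(x_{j,+}-x_{j,-})/2$, and $B=\{j:q_j=0\}$. Then $|p_j|=1$ on $B$ and $p_j=0$ elsewhere, and
$$\frac\kappa4F(\mathbf x)=\Big(\sum_{j\in B}n_jp_j\Big)^2+(\kappa-1)\Big(\sum_{j=1}^mn_j^2-\sum_{j\in B}n_j^2\Big)-(\kappa-1)\zeta\,\mathbf q^T\mathbf H\mathbf q .$$
By (15), a nonempty $B$ lowers the sum of the first two terms by at least $(\kappa-2)/2$ relative to $B=\emptyset$. The last term has magnitude at most $(\kappa-2)/8$. Every maximizer therefore has $B=\emptyset$, and its vector $\mathbf q$ is a maximum cut. This proves Part a).

For Part b), replace each $\mathbf v_{j,\pm}$ by $n_j$ copies of the unit vector $\mathbf v_{j,\pm}/n_j$. The convex hull of the signed sums is unchanged. Hence so is the maximum of $F$, which determines the size of a maximum cut. The bound on $\kappa(\mathbf A)$ is also preserved.

By induction, $n_j\le j\lambda^{j-1}$. The new unit-diagonal instance thus has order
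$$N\le2m^2e^{4m/(\kappa-2)}.$$
For large $\kappa$, it can be written down in time $O(e^{\beta m})$. For $\kappa\ge3$, an $O(N^{\alpha\kappa})$ algorithm would solve it in time $e^{12\alpha m}m^{O(1)}$. Taking $\alpha=\beta/13$ gives a contradiction. □
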